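\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PR}{\mathbf{PR}}
\newcommand{\lpr}{\le_{pr}}

\title{On the punctual degrees of relational structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{punctual degrees} of a structure are obtained by ordering its primitive recursive copies under primitive recursive isomorphisms, with no condition on the inverses. Melnikov and Ng proved a primitive recursive Cantor--Bernstein theorem for graphs: a graph with only one punctual degree is punctually categorical. We extend this theorem to every finite relational language, in a stronger form. A relational structure has finitely many punctual degrees, or has a least one, if and only if it is \emph{automorphically trivial}. We also show that a nontrivial $\omega$-categorical relational structure has no minimal punctual degree. The proofs study relabelings through single transpositions, which also play a role in the statistical learning of graphs.
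\end{abstract}

\tableofcontents

\section{Introduction}
A countable structure can be labeled by natural numbers in many ways, and some labelings reveal it faster than others. A structure is \emph{punctual} if its domain is $\N$ and its relations and operations are primitive recursive \cite{KMN}. For punctual copies $A,B$ of $M$, write $A\lpr B$ if there is a primitive recursive isomorphism from $A$ onto $B$. The inverse need not be primitive recursive, so $\lpr$ is only a preorder. Its equivalence classes form the poset $\PR(M)$ of \emph{punctual degrees}. In this paper we determine, for relational structures, when this poset is finite and when it has a least element.

\paragraph{Related work and motivations}
A structure is \emph{punctually categorical} if any two punctual copies admit an isomorphism that is primitive recursive in both directions. Such a structure has one degree. The converse is a Cantor--Bernstein problem: do separate ``back'' and ``forth'' isomorphisms yield ``back-and-forth'' ones? Melnikov and Ng \cite{MN} proved that they do for graphs, and left the question open beyond graphs (see also the survey \cite{BDKM}). They also proved that $(\mathbb Q,<)$ has no minimal degree. Later work on $\PR(M)$ treats finitely generated structures \cite{BKMN}, almost rigid structures \cite{DDHMN} and linear orders \cite{DH}.

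Isomorphisms that are primitive recursive in both directions are better understood. Punctual categoricity was described for graphs in \cite{DHKMT}, for binary relational structures in \cite{DGMNT}, and on a cone in \cite{KMM}. Up to such isomorphisms, a graph has one or infinitely many punctual copies \cite{DDHMN}. Degrees pose an additional difficulty: the failure of a map to be onto is never witnessed at a finite stage.

Automorphic triviality is also the dividing line in work of Cipriani, Delle Rose, San Mauro and Sold\`a \cite{CDSS}. They treat the relabelings of a graph as a hypothesis class, and prove that it is learnable exactly when the graph is automorphically trivial. They also show that learning relabelings of bounded support reduces to learning transpositions. Our proofs also involve relabeling and then analyzing one transposition at a time. Here we play against a primitive recursive map that claims to be an isomorphism. We show that if it cannot be defeated, then every large finite set contains a point that can be transposed with a point at infinity, and we deduce triviality from there.

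Two ingredients are borrowed. Diagonalizing while listing harmless elements is standard in punctual structure theory \cite{KMN}. The orbits of a composite of back and forth maps were already studied in \cite{MN}.

\paragraph{Our results}
Let $M$ be a punctual structure in a finite relational language.
\begin{itemize}
\item Theorem~\ref{main} shows that $\PR(M)$ is finite if and only if it has a least element, if and only if $M$ is automorphically trivial. This settles the Cantor--Bernstein problem for all finite relational languages. It also shows that the number of degrees is $1$ or infinite. To our knowledge, this dichotomy and the statement about least degrees are new even for graphs.
\item Theorems~\ref{finite} and~\ref{omega} show that $\PR(M)$ has no minimal element if $M$ is nontrivial and is, for instance, $\omega$-categorical or a locally finite graph. This extends the result of \cite{MN} on $(\mathbb Q,<)$ to all nontrivial homogeneous structures in such languages, including the random graph.
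\end{itemize}

Function symbols must be excluded. The standard copy of $(\N,x\mapsto x+1)$ has least degree, and the rigid structure of \cite{MN2} has exactly two degrees. Nor can ``least'' be replaced by ``greatest'', since every punctual copy of the infinite perfect matching maps primitive recursively onto the standard one.

\paragraph{Structure of the paper}
Section~\ref{pre} fixes notation. Section~\ref{auto} extracts an automorphism from a copy of minimal degree. Section~\ref{few} treats structures with finitely many limit types, and Section~\ref{least} reduces the main theorem to that case. Section~\ref{nomin} concerns $\omega$-categorical structures.

\section{Preliminaries}\label{pre}
\subsection{Types and transpositions}
From now on the language is finite and relational, with arities at most $r$. Types are quantifier-free, and \emph{definable} means definable by a quantifier-free formula with parameters. We write $\bar a\equiv_F\bar b$ if the two tuples have the same type over $F$. Subsets of a structure carry the induced structure.

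Two elements are \emph{twins} in a structure if transposing them is an automorphism. This is an equivalence relation. Twins remain twins in substructures, and they have the same type over any set containing neither. If two elements are not twins, a finite substructure witnesses this.

A structure is \emph{automorphically trivial}, or just \emph{trivial}, if every permutation fixing a certain finite set pointwise is an automorphism. Equivalently, some twin class is cofinite.

A \emph{limit type} of an infinite set $X\subseteq M$ is a $1$-type $q$ over $M$ such that, for every finite $S$, infinitely many elements of $X$ realize the restriction $q|S$. By K\"onig's lemma, every infinite set has one. Automorphisms permute the limit types of $M$. For a limit type $q$, let $M\cup\{\infty_q\}$ be the extension of $M$ by one point realizing $q$, and put
\[
E(S,q)=\{x\in M\smallsetminus S: x\text{ does not realize }q|S\}.
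\]

\begin{dfn}
An element $a\in S$ \emph{mirrors $q$ in $S$} if $a$ and $\infty_q$ are twins in $S\cup\{\infty_q\}$.
\end{dfn}

Such an $a$ realizes $q$ over $S\smallsetminus\{a\}$, and it mirrors $q$ in every subset of $S$ containing it.

\subsection{Relabeling a punctual structure}
We abbreviate ``primitive recursive'' as p.r., and fix an effective list $(f_e)$ of the unary p.r.\ functions. For an injection $p:\N\to\N$, let $M_p$ be the structure on $\N$ that makes $p:M_p\to M$ an embedding. If $M$ is punctual and $p$ is a p.r.\ permutation, then $M_p$ is a punctual copy and $M_p\lpr M$. Call $M$ \emph{minimal} if it is punctual and its degree is minimal in $\PR(M)$. In that case also $M\lpr M_p$, so some $p\circ f_e$ is an automorphism of $M$.

We build $p$ by \emph{listing} an unused element $p(s)$ at each stage $s$. Auxiliary computations and searches are run for $s$ steps at stage $s$. Thus $p$ is p.r.\ as long as the next element is always found within a fixed p.r.\ bound. A \emph{padding set} is a set containing the range of a p.r.\ injection. An unused element of it is found among the first $s+1$ values of that injection.

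\begin{lem}\label{pad}
Let $M$ be minimal, $P$ a padding set, and $\nu$ a computable, automorphism-invariant function from the finite subsets of $M$ to $\N$. Then there is an embedding $\sigma:M\to M$ that preserves $\nu$ and has $\sigma(M)\smallsetminus P$ finite.
\end{lem}
\begin{proof}
Build $p$ in phases. In phase $e$, list the least unused element. Then list elements of $P$ until a search shows that $p\circ f_e$ is not an embedding or does not preserve $\nu$. If every phase ends, then $p$ is a p.r.\ permutation and no $p\circ f_e$ is an automorphism, contrary to minimality. So some phase $e$ never ends, and $\sigma=p\circ f_e$ is as required.
\end{proof}

When we apply this lemma without mentioning $\nu$, we take $\nu$ constant.

\section{An automorphism of a minimal copy}\label{auto}
Throughout this section $M$ is minimal. We construct an automorphism that tends to send points to places where they can be exchanged with many others.

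By the finite Ramsey theorem, we can find primitive recursively numbers $0=n_0<n_1<\cdots$ and sets $I_j\subseteq[n_j,n_{j+1})$ of size $2j+3$ such that all increasing pairs from $I_j$ have the same type over $[0,n_j)$. In particular, all elements of $I_j$ have the same type over $[0,n_j)$. Let $s_j$ be the middle element of $I_j$, and let $\Sigma=\{s_j:j\in\N\}$.

\begin{lem}\label{alpha}
There is a p.r.\ automorphism $\alpha$ of $M$ such that, for every p.r.\ function $h$ and all sufficiently large $j$,
\[
x\le h(j)\ \text{ and }\ \alpha(x)\ge n_j\quad\Longrightarrow\quad\alpha(x)\in\Sigma .
\]
\end{lem}
\begin{proof}
Let $A$ be a strictly increasing function with p.r.\ graph that eventually dominates every p.r.\ function, such as the diagonal Ackermann function. Let $p$ send $A(i)$ to the $i$th element of $\N\smallsetminus\Sigma$, and send the remaining numbers onto $\Sigma$ in increasing order. This is a p.r.\ permutation, so $\alpha=p\circ f$ is an automorphism for some p.r.\ $f$.

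At least $j$ elements outside $\Sigma$ lie below $n_j$. Hence $\alpha(x)\ge n_j$ and $\alpha(x)\notin\Sigma$ imply $f(x)\ge A(j)$. But $A(j)>\max_{x\le h(j)}f(x)$ for large $j$.
\end{proof}

Fix $\alpha$, and a strictly increasing p.r.\ function $t$ with $t(x)>\max(x,\alpha(x))$. With exponents denoting iteration, define the p.r.\ functions
\[
u(j)=t^j(n_{j+1}),\qquad w(j)=n_{u^j(j)+1},\qquad u_1(j)=t^{\,jn_j+1}(j),\qquad v(j)=w(j)+n_{u_1(j)+1}.
\]
Put $H_m=\{\alpha^{-k}(x):0\le k,x\le m\}$, so that $[0,m]\subseteq H_m$.

\begin{dfn}
A set $U\subseteq M$ is \emph{plentiful} if $|U\cap H_{v(j)}|\ge j$ for all sufficiently large $j$.
\end{dfn}

It will be important that $v$ does not depend on $U$.

\begin{lem}\label{inv}
Let $U$ be definable, with $U\cap\Sigma$ infinite and $\alpha^m(U)\smallsetminus U$ finite for some $m\ge1$. Then $U$ is plentiful and is a padding set.
\end{lem}
\begin{proof}
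Let $j$ be large with $s_j\in U$. The parameters of $U$ lie below $n_j$, so $I_j\subseteq U$. For $x<n_{j+1}$, both $\alpha^{m-1}(x)$ and $\alpha^m(x)$ are at most $u(j)$. By Lemma~\ref{alpha}, either $\alpha^m(x)<n_j$, or $\alpha^m(x)=s_l$ with $j\le l\le u(j)$.

Suppose that $U$ contains no $s_l$ with $j<l\le u(j)$. Then $\alpha^m$ maps all but at most $|\alpha^m(U)\smallsetminus U|$ elements of $U\cap[0,n_{j+1})$ injectively into $(U\cap[0,n_j))\cup\{s_j\}$. This is impossible for large $j$, since the first set has at least $2j+2$ more elements than the second.

So each large $j$ with $s_j\in U$ is followed by another such index that is at most $u(j)$. Iterating, $|U\cap[0,w(j)]|\ge j$ for all large $j$. Since $U$ is a p.r.\ set, both conclusions follow.
\end{proof}

A point is \emph{periodic} if its $\alpha$-orbit is finite. The next lemma says that either a type has plenty of alternatives, or a transposition appears.

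\begin{lem}\label{dich}
There is a constant $c$ such that the following holds whenever $S$ is finite, $q$ is a limit type and $E(S,q)$ is not plentiful.
\begin{enumerate}
\item[(a)] If $S$ contains a non-periodic point, then some non-periodic point mirrors $q$ in $S$.
\item[(b)] Otherwise, let $O$ be the union of the $\alpha$-orbits of the points of $S$. Then every element of $E(S,q)$ is at most $\max(O\cup\{c\})$. Moreover, if $|S|>c$, then some point mirrors $q$ in $S$.
\end{enumerate}
\end{lem}
\begin{proof}
Write $E=E(S,q)$. We use the following observation twice. Suppose that $a\in S$, that $b^-,b^+$ realize $q|S$, and that $(b^-,a)$ and $(a,b^+)$ have the same type over $S\smallsetminus\{a\}$. Then, over $S\smallsetminus\{a\}$,
\begin{equation}\label{swap}
(a,\infty_q)\equiv(a,b^+)\equiv(b^-,a)\equiv(\infty_q,a),
\end{equation}
so $a$ mirrors $q$ in $S$.

(a) Choose a large $j$ with $|E\cap H_{v(j)}|<j$. In particular, assume that $j$ exceeds $|S|$ and $\max S$, and that the orbits of the periodic points of $S$ lie below $n_j$. An infinite orbit visits $[0,n_j)$ at most $n_j$ times. Hence there is $k$ with $1\le k\le jn_j+1$ such that $\alpha^k$ sends every non-periodic point of $S$ to a number at least $n_j$.

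The sets $\alpha^{k-1}(S)$ and $\alpha^k(S)$ are bounded by $u_1(j)$, so these images lie in $\Sigma$ by Lemma~\ref{alpha}. Let $\alpha^k(a)=s_l$ be the largest. Then $j\le l\le u_1(j)$, and the rest of $\alpha^k(S)$ lies below $n_l$.

Thus $\alpha^{-k}(I_l)\subseteq H_{v(j)}$ is a sequence with middle term $a$, disjoint from $S\smallsetminus\{a\}$, whose increasing pairs all have the same type over $S\smallsetminus\{a\}$. The $l+1$ terms before $a$ share one type over $S$, and so do the $l+1$ terms after $a$. By the choice of $j$, both types equal $q|S$. Now \eqref{swap} applies.

(b) Some $\alpha^m$ with $m\ge1$ fixes $S$ pointwise, and therefore permutes $E$. Suppose that $E$ is infinite. Then $\alpha^m(x)\ge x$ for infinitely many $x\in E$, since otherwise $\alpha^m$ would map $E\cap[0,y]$ into $E\cap[0,y)$ for large $y\in E$. For large such $x$, Lemma~\ref{alpha} with $h=u$ gives $\alpha^m(x)\in\Sigma$. Then $E$ is plentiful by Lemma~\ref{inv}, a contradiction.

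So $O'=\bigcup_k\alpha^k(E)$ is finite. Let $c=n_{j_0}$, where Lemma~\ref{alpha} holds for $h=u$ and all $j\ge j_0$. If $O\cup O'\subseteq[0,c)$, there is nothing to prove. Otherwise $z=\max(O\cup O')$ lies in $[n_l,n_{l+1})$ for some $l\ge j_0$. Every element of $O\cup O'$ is $\alpha(x)$ for some $x\le z$. So $z=s_l$, and $z$ is the only element of $O\cup O'$ in that interval.

If $z\in\alpha^k(E)$, then $\alpha^k(S)\subseteq[0,n_l)$, and hence $I_l\subseteq\alpha^k(E)$. This is impossible. Therefore $z\in O$, which gives the bound on $E$. Say $z\in\alpha^k(S)$. The two neighbors of $z$ in $I_l$ lie outside $\alpha^k(S\cup E)$. Applying $\alpha^{-k}$ and \eqref{swap}, we see that $\alpha^{-k}(z)$ mirrors $q$ in $S$.
\end{proof}

\section{Structures with finitely many limit types}\label{few}
The aim of this section is to prove that a minimal structure with finitely many limit types is trivial. We first turn transpositions of finite sets into transpositions of the whole structure.

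\begin{lem}\label{core}
Let $Y$ be a countable structure with exactly one limit type $q$. Suppose that in every finite set with more than $c$ elements, some element mirrors $q$. If $a$ has an infinite orbit under an automorphism $\sigma$ of $Y$, then $a$ mirrors $q$ in $Y$.
\end{lem}
\begin{proof}
As $q$ is the only limit type, each $q|S$ with $S$ finite is realized by all but finitely many elements. Call a finite set \emph{free} if no element mirrors $q$ in it. A union of two free sets is free, and free sets have at most $c$ elements. So there is a largest free set $K$. It is $\sigma$-invariant, and hence misses the orbit of $a$.

Call a linear order $\preceq$ on $Y\smallsetminus K$ \emph{admissible} if every $y$ mirrors $q$ in $K\cup\{y':y'\preceq y\}$. A nonempty finite $T\subseteq Y\smallsetminus K$ can be ordered in this way. Indeed, some element mirrors $q$ in $K\cup T$, and it is not in $K$; put it last and repeat. By compactness, the admissible orders form a nonempty compact metrizable space, on which $\sigma$ acts.

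By the Krylov--Bogolyubov theorem, every homeomorphism of such a space preserves a Borel probability measure. The events ``$\sigma^k(a)$ is least in the orbit of $a$'', for $k\in\mathbb Z$, are disjoint and equiprobable, hence null. We can therefore fix an admissible order in which $a$ has infinitely many predecessors.

Take a finite set containing $K\cup\{a\}$. Write it as $F\cup\{y_1,\dots,y_m\}$, where $a=y_1\prec\dots\prec y_m$ and $F$ consists of $K$ and predecessors of $a$. Put $y_{m+1}=\infty_q$. Choose predecessors $z_{m+1},z_m,\dots,z_1$ of $a$, in this order, each realizing $q$ over $F\cup\{y_1,\dots,y_m\}$ together with those already chosen.

Both $y_i$ and $z_i$ realize $q$ over $F\cup\{y_1,\dots,y_{i-1},z_{i+1},\dots,z_{m+1}\}$. Hence the tuples
\[
(y_1,\dots,y_i,z_{i+1},\dots,z_{m+1}),\qquad 0\le i\le m+1,
\]
all have the same type $\tau$ over $F$. For $1\le i\le m$, replacing $z_{i+1}$ by $\infty_q$ in the $i$th tuple keeps this type. By admissibility, so does then transposing $y_i$ and $\infty_q$. Thus $\tau$ is invariant under adjacent transpositions of its variables, and so under all permutations. Since $(y_1,\dots,y_m,\infty_q)$ has type $\tau$, the point $a$ mirrors $q$ in our finite set. That set was arbitrary.
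\end{proof}

\begin{thm}\label{finite}
A minimal structure $M$ with finitely many limit types is trivial.
\end{thm}
\begin{proof}
We first show that there is only one limit type. Let $W$ be a finite set on which the limit types pairwise differ, let $q$ be a limit type of $\Sigma$, and let $U$ be the set of realizations of $q|W$. Then $U\cap\Sigma$ is infinite, and $q$ is the only limit type of $U$. Some $\alpha^m$ with $m\ge1$ fixes $q$. So $q$ is also the only limit type of $\alpha^m(U)$, and $\alpha^m(U)\smallsetminus U$ is finite.

By Lemmas~\ref{inv} and~\ref{pad}, there is a self-embedding $\sigma$ with $\sigma(M)\smallsetminus U$ finite. Almost all elements of $U$ have the same type over $\sigma(W)$. Hence almost all elements of $M$ have the same type over $W$, and $q$ is the only limit type of $M$.

Now every set $E(S)=E(S,q)$ is finite, so Lemma~\ref{dich} shows that $M$ satisfies the hypothesis of Lemma~\ref{core}. Let $D$ be the set of elements that mirror $q$ in $M$. They are pairwise twins.

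\emph{Case 1: some point is not periodic.} Its orbit lies in $D$ by Lemma~\ref{core}, so $D$ is a padding set. By Lemma~\ref{pad}, $M$ embeds into the union of $D$ and a finite set. Hence $M$ has a cofinite twin class.

\emph{Case 2: every point is periodic.} We show that $D$ is cofinite. Suppose not, and let $P$ be the set of even numbers or the set of odd numbers, chosen so that $M\smallsetminus(D\cup P)$ is infinite.

Given $S$, we can compute its orbits, and thus the bound on $E(S)$ in Lemma~\ref{dich}(b). Any larger element reveals $q|S$. So $\nu(S)=|E(S)|$ is computable, and it is automorphism-invariant. Lemma~\ref{pad} gives a self-embedding $\sigma$ preserving $\nu$, with $\sigma(M)\smallsetminus P$ finite. Fix $a\in M\smallsetminus(D\cup\sigma(M))$.

Since almost all elements realize $q|S$, the map $\sigma$ carries $q|S$ to $q|\sigma(S)$. Thus $\sigma(E(S))\subseteq E(\sigma(S))$, with equality because the sizes agree. It follows that every element of $M\smallsetminus\sigma(M)$ realizes $q$ over $\sigma(M)$.

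Let $Y$ be the direct limit of $M\xrightarrow{\sigma}M\xrightarrow{\sigma}\cdots$. So $Y$ is the union of a chain $M=M_0\subseteq M_1\subseteq\cdots$, and $\sigma$ extends to an automorphism of $Y$ mapping each $M_{k+1}$ onto $M_k$. The limit types of the $M_k$ extend one another. By the previous paragraph, every element of $Y\smallsetminus M_k$ realizes the limit type of $M_k$. Hence $Y$ has exactly one limit type, and it extends $q$.

A power of $\sigma$ moves any finite subset of $Y$ into $M$, so Lemma~\ref{core} applies to $Y$. The $\sigma$-orbit of $a$ is infinite, because $a\notin\sigma(M)$. Therefore $a$ mirrors the limit type in $Y$, and hence in $M$. This contradicts $a\notin D$.
\end{proof}

\section{A characterization of structures with a least degree}\label{least}
Say that $\PR(M)$ has a \emph{finite basis} if there are punctual copies $X_1,\dots,X_m$ such that every punctual copy $B$ satisfies $X_i\lpr B$ for some $i$. We show that this forces $M$ to have finitely many limit types.

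\subsection{From a finite basis to transpositions}

\begin{lem}\label{avoid}
Suppose that $M$ is minimal and that $\PR(M)$ has a finite basis. For every finite set $S_0$ and limit type $q$, there is an automorphism $\sigma$ such that $E(\sigma(S_0),\sigma(q))$ is not plentiful.
\end{lem}
\begin{proof}
We first relabel $M$ by enumerating $H_0\subseteq H_1\subseteq\cdots$ without repetitions, representing $\alpha^{-k}(x)$ by the pair $(k,x)$. An equality or relation between represented elements is decided primitive recursively by applying $\alpha^{k'}$, where $k'$ is the largest exponent involved. Since $j+1\le|H_j|\le(j+1)^2$, the result is a punctual copy $M^*$, in which $H_j$ is an initial segment of p.r.\ length.

Suppose that the lemma fails. For each basis member $X_i$, fix an isomorphism $M\to X_i$, and let $S_i$ and $\tau_i$ be the images of $S_0$ and $q|S_0$. So $\tau_i$ has infinitely many realizations in $X_i$.

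We list elements of $M^*$ to build $p$, visiting each pair $(i,e)$ infinitely often. A visit begins by listing the least unused element. It ends at once unless $p\circ f_e$ has already been computed on $S_i$ and embeds $S_i$ into $M^*$. In that case, let $S$ and $\tau$ be the images of $S_i$ and $\tau_i$, and let $E$ be the set of elements outside $S$ that do not realize $\tau$.

At each further stage $s$ of the visit, list an unused element of $E\cap H_{v(s+1)}$. End the visit and start the next one if there is no such element, or if a search shows that $p\circ f_e:X_i\to M^*$ is not an embedding.

Every visit ends. Otherwise the range of $p$ would contain only finitely many realizations of $\tau$, so $p\circ f_e$ would not be an embedding, and the search would discover this. Thus $p$ is a p.r.\ permutation.

By the basis assumption, some $p\circ f_e:X_i\to M^*$ is an isomorphism. For this pair $(i,e)$, the set $E$ is $E(\sigma(S_0),\sigma(q))$ for an automorphism $\sigma$, so it is plentiful. Only $s$ elements are used before stage $s$. Hence a sufficiently late visit to $(i,e)$ never ends, a contradiction.
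\end{proof}

\begin{cor}\label{mirror}
Under the same assumptions, let $S$ be finite with $|S|>c$, and let $q$ be a limit type. Then some element mirrors $q$ in $S$. If two limit types differ on $S$, this element can be chosen with an infinite $\mathrm{Aut}(M)$-orbit.
\end{cor}
\begin{proof}
Apply Lemma~\ref{dich} to the automorphic image given by Lemma~\ref{avoid}. If two limit types differ on $S$, then $E(S,q)$ and its images are infinite, so case (a) applies.
\end{proof}

\subsection{Bounding the number of limit types}
The next lemma is purely combinatorial. Its two cases correspond to an order pattern and a matching pattern, as do the thresholds and matchings of \cite{CDSS}. Call an element $g$ of a finite structure \emph{$d$-twinned} if it has a twin other than itself in every substructure that contains $g$ and has at least $d$ elements.

\begin{lem}\label{comb}
For every $d$ there is $C\ge1$ such that, in any finite structure in our language, the $d$-twinned elements meet at most $C$ twin classes.
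\end{lem}
\begin{proof}
Suppose that there are arbitrarily large sets $G$ of $d$-twinned elements, no two of them twins. Take distinct $g,g'\in G$, and a tuple on which some relation changes its truth value when they are transposed. Take a third element $h\in G$ outside this tuple. Replace $g$ by $h$, then $g'$ by $g$, and then $h$ by $g'$. One of these steps changes the truth value. So two elements of $G$ are distinguished by an atomic formula whose parameter set $W$ contains neither and has size less than $r$.

Split $G\smallsetminus W$ according to this formula, and keep the larger part. Set aside, together with $W$, whichever of the two elements lies in the other part. Iterating gives arbitrarily long sequences $(g_i,W_i)$ such that
\[
g_j\notin W_i\ \text{ for } j\ge i,\qquad g_i\not\equiv_{W_i}g_j\ \text{ for } j>i.
\]

Regard each $W_i$ as a tuple. By Ramsey's theorem and compactness, there is an indiscernible such sequence indexed by $\mathbb Q$, each finite part of which is isomorphic to a part of an original sequence. Here \emph{indiscernible} means that order-preserving maps of indices preserve types. In the union of this sequence, each $g_i$ has a twin other than itself in every finite set of size at least $d$ containing it.

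The coordinates of $(g_i,W_i)$ that vary with $i$ form pairwise disjoint \emph{blocks} $B_i\ni g_i$. For a set $T$ of such coordinates, let $T_i$ be the corresponding subset of $B_i$. Write $\gamma$ for the coordinate occupied by $g_i$. Call $T$ \emph{opaque} if $g_0\not\equiv_{T_1\cup F}g_2$ for some finite $F$ that meets no block with index in $[0,2]$. By indiscernibility, the empty set is not opaque.

\smallskip
\emph{Case 1: some set is opaque.} Let $T=\{\gamma\}$ if this set is opaque. Otherwise let $T$ be a minimal opaque set. After reindexing and enlarging $F$, assume that $|F|\ge d$ and that $F$ meets no block with index in $[0,4]$. Then $g_i\not\equiv_{T_j\cup F}g_k$ whenever $0\le i<j<k\le4$. Let $a\ne g_2$ be a twin of $g_2$ in
\[
F\cup\{g_0\}\cup T_1\cup\{g_2\}\cup T_3\cup\{g_4\}.
\]
Opacity gives $a\ne g_0,g_4$.

Suppose that $a\in F$. Since $a$ and $g_2$ are twins in $F\cup\{g_2\}\cup T_3\cup\{g_4\}$, indiscernibility makes $a$ and $g_0$ twins in $F\cup\{g_0\}\cup T_1\cup\{g_2\}$. In that set $a$ is also a twin of $g_2$. So $g_0$ and $g_2$ are twins there, contrary to opacity.

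By symmetry we may therefore assume $a\in T_3$. If $T=\{\gamma\}$, then $(g_2,g_3)\equiv_F(g_3,g_2)\equiv_F(g_4,g_3)$, again contrary to opacity. Otherwise, transposing $a$ and $g_2$ shows that $g_0$ and $g_4$ have different types over
\[
F'=F\cup\{g_2\}\cup(T_3\smallsetminus\{a\}).
\]
But $g_0\equiv_{F'}g_{5/2}$ because $\{\gamma\}$ is not opaque, and $g_{5/2}\equiv_{F'}g_4$ because $T$ is minimal. This is a contradiction.

\smallskip
\emph{Case 2: no set is opaque.} Crossing one block at a time, we see that for every finite $F$, all $g_i$ with $B_i\cap F=\emptyset$ have the same type over $F$. Call it the \emph{common type} over $F$.

Consider triples $(l,W,\Gamma)$ such that:
\begin{itemize}
\item $W$ is finite and $g_l\notin W$;
\item $\Gamma$ is a finite set of elements $g_j$, with $j\ne l$, whose blocks miss $W$;
\item $g_l$ does not have the common type over $W\cup\Gamma$.
\end{itemize}
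The triple $(l,W_l,\emptyset)$ qualifies. Choose one with $|W|$ least, and write $W=T_l\cup F$ with $F\cap B_l=\emptyset$. Let $J$ be an open interval around $l$ whose blocks all miss $F$.

Elements $g_j$ from otherwise unused blocks can be replaced one at a time by other such elements without changing any type. Together with indiscernibility, this gives
\begin{equation}\label{tag}
g_j\not\equiv_{F\cup T_j\cup\Gamma'}g_h
\end{equation}
whenever $j,h\in J$ are distinct and $\Gamma'$ consists of $|\Gamma|$ elements $g_k$ with $k\in J\smallsetminus\{j,h\}$.

Take $\Lambda\subseteq J$ of size $d+|\Gamma|+2$, and $i\in J\smallsetminus\Lambda$. Let $a\ne g_i$ be a twin of $g_i$ in
\[
F\cup\{g_i\}\cup\bigcup_{j\in\Lambda}\bigl(T_j\cup\{g_j\}\bigr).
\]
By \eqref{tag}, $a$ is not $g_j$ for any $j\in\Lambda$. So $a\in F\cup T_j$ for some $j\in\Lambda$. Take an instance of \eqref{tag} for this $j$ with all indices in $\Lambda$, and transpose $a$ and $g_i$. This shows that the triple $(j,\,(F\cup T_j)\smallsetminus\{a\},\,\Gamma'\cup\{g_i\})$ qualifies, contrary to the choice of $W$.
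\end{proof}

\begin{lem}\label{count}
If $M$ is minimal and $\PR(M)$ has a finite basis, then $M$ has finitely many limit types.
\end{lem}
\begin{proof}
Let $C$ be given by Lemma~\ref{comb} for $d=c+2$. Suppose that $a$ mirrors $q$ in a finite set $S$, and let $a\in S'\subseteq S$ with $|S'|\ge d$. Replacing $a$ by $\infty_q$ is an isomorphism from $S'$ onto $(S'\smallsetminus\{a\})\cup\{\infty_q\}$, where $\infty_q$ has another twin by Corollary~\ref{mirror}. So $a$ is $d$-twinned in $S$. Consequently:
\begin{quote}
$(*)$ The elements that mirror some limit type in $S$ meet at most $C$ twin classes of $S$.
\end{quote}
This holds for $S=M$ as well, since being non-twins has finite witnesses.

Call $q$ \emph{anchored} if it is mirrored in $M$ by an element $a$ with an infinite $\mathrm{Aut}(M)$-orbit. By $(*)$, this orbit meets finitely many twin classes. Hence the twin class of $a$ is infinite. Any twin $a'$ of $a$ in $M$ remains its twin in $M\cup\{\infty_q\}$, because each finite restriction of $q$ is realized in $M$. So $a'$ also mirrors $q$ in $M$. For finite $S$, the type $q|S$ is therefore that of any member of the class outside $S$. The class thus determines $q$, and at most $C$ types are anchored.

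Suppose that $q_0,\dots,q_C$ are distinct and not anchored. Take a finite set $W$, with $|W|>c$, on which they pairwise differ. Choose a finite $S\supseteq W$ so large that no element of $W$ with an infinite $\mathrm{Aut}(M)$-orbit mirrors any $q_i$ in $S$. By Corollary~\ref{mirror}, each $q_i$ is mirrored in $S$ by some $a_i$ with an infinite orbit. Then $a_i\notin W$, so $a_i$ realizes $q_i|W$. The $a_i$ therefore lie in $C+1$ different twin classes of $S$, contrary to $(*)$.
\end{proof}

We can now assemble the main theorem.

\begin{thm}\label{main}
For a punctual structure $M$ in a finite relational language, the following are equivalent.
\begin{enumerate}
\item $M$ is automorphically trivial.
\item $\PR(M)$ has exactly one element.
\item $\PR(M)$ is finite.
\item $\PR(M)$ has a least element.
\item $\PR(M)$ has a finite basis.
\end{enumerate}
Each of these conditions implies that $M$ is punctually categorical.
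\end{thm}
\begin{proof}
Assume (1), and take an isomorphism between two punctual copies. Any permutation of $\N$ that agrees with it outside the cofinite twin class is also an isomorphism. We can choose one with finite support. Hence $M$ is punctually categorical, and (2) holds.

Clearly (2) implies (3) and (4), and each of those implies (5).

Assume (5). A $\lpr$-minimal member of the basis has minimal degree in $\PR(M)$, so we may assume that $M$ is minimal. Lemma~\ref{count} and Theorem~\ref{finite} now give (1).
\end{proof}

By \cite[Section 3]{CDSS}, the class of all relabelings of a graph is online learnable if and only if the graph is trivial. Thus a punctual graph is online learnable exactly when it has a slowest punctual copy.

\section{Structures without minimal degrees}\label{nomin}
Call $M$ \emph{uniformly finite} if, for every quantifier-free formula $\varphi(x,\bar y)$, there is a number $b$ such that every set $\varphi(M,\bar c)$ with more than $b$ elements is infinite. An $\omega$-categorical structure is uniformly finite, since it has finitely many orbits on tuples of each length.

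\begin{thm}\label{omega}
If a punctual structure $M$ is uniformly finite and not trivial, then $\PR(M)$ has no minimal element.
\end{thm}
\begin{proof}
Suppose that $M$ is minimal. By Theorem~\ref{finite} it has more than one limit type, so some definable set $U$ is infinite and coinfinite. We first find an infinite definable set $V$ whose complement is a padding set.

Suppose that $U$ and $\alpha(U)$ differ by a finite set. Then Lemma~\ref{inv} applies to $U$ or to its complement, and we let $V$ be the other one. Otherwise, after complementing $U$ if necessary, $V=U\smallsetminus\alpha(U)$ is infinite. Since $V\cap\alpha(V)=\emptyset$, one of $x$ and $\alpha(x)$ lies outside $V$ for every $x$. Thus the complement of $V$ has at least $j$ elements below $t(2j)$, and is a padding set.

Write $V=\varphi(M,\bar c)$, and let $b$ be the bound for $\varphi$. Build $p$ by visiting every $e$ infinitely often. A visit first lists the least unused element. It ends at once unless a search has already found a tuple $\bar d$ with $p(f_e(\bar d))=\bar c$, together with more than $b$ elements of $\varphi(M,\bar d)$. In that case it lists elements outside $V$ until $p\circ f_e$ is seen not to be an embedding. This must happen, because $\varphi(M,\bar d)$ is infinite.

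So $p$ is a p.r.\ permutation, and by minimality some $p\circ f_e$ is an automorphism. A sufficiently late visit to this $e$ finds the required $\bar d$ and never ends, a contradiction.
\end{proof}

\section{Conclusions and future work}
For a punctual structure in a finite relational language, exactly one of the following occurs.
\begin{enumerate}
\item It is automorphically trivial, and any two punctual copies differ by a relabeling of finite support.
\item It has infinitely many punctual degrees, and for any finitely many of them there is a degree above none of them.
\end{enumerate}
We do not know whether a structure of the second kind can have a minimal degree. By Theorems~\ref{finite} and~\ref{omega}, an example would need infinitely many limit types and a formula defining arbitrarily large finite sets. It would also be interesting to treat infinite relational languages, to which the Ramsey arguments of Sections~\ref{auto} and~\ref{least} do not apply as they stand.

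\end{document}
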